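# STATISTICS ON KENDALL'S SHAPE SPACES: SHARP AFFINE INVARIANT CONDITIONS FOR UNIQUE INTRINSIC MEANS AND ASYMPTOTIC NORMALITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider distributions on the shape space of $k$ landmarks in $\mathbb R^m$, $m\ge2$, $k\ge m+2$, constrained only in that the oriented affine shape lies in a given connected open set. We find a necessary and sufficient condition on this set for all such distributions to have a unique intrinsic mean. Under this condition the sample mean is asymptotically normal, with an explicit dispersion. The condition is also sufficient for the full and partial Procrustes means. In particular, it is enough that the configuration be oriented like a fixed template and have all its squared canonical correlations with the template above $m/(m+1)$. For the intrinsic mean this threshold cannot be lowered.

## 1. INTRODUCTION

Inference about a mean shape rests on two hypotheses: that the mean is unique, and that the Fréchet function has a nonsingular Hessian there ([5, 6, 9]). Both can fail on curved spaces ([7, 10]), and they are hard to verify for three-dimensional shapes. Here we determine exactly when they follow from a restriction on the nonaffine variation of the data alone.

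Let $m\ge2$, $k\ge m+2$ and $N=k-1$. Write $\langle A,B\rangle=\operatorname{tr}A^TB$, and identify the vectors of $\mathbb R^k$ having zero sum with $\mathbb R^N$. After centering and scaling, a $k$-ad in $\mathbb R^m$ becomes a **pre-shape**, an $N\times m$ matrix $X$ with $|X|=1$. **Kendall's shape space** $\Sigma_m^k$ consists of the orbits $[X]=X\cdot SO(m)$, with the distance $d\in[0,\frac\pi2]$ given by
$$\cos d([Y],[X])=\max_{R\in SO(m)}\langle Y,XR\rangle .$$
The shapes of rank $m$ form an open subset which is a Riemannian manifold. The **affine shape** of such an $X$ is its column space, oriented by the columns. It is a point of the Grassmannian $\mathcal G$ of oriented $m$-planes in $\mathbb R^N$. Two $k$-ads have the same affine shape when an orientation preserving affine map carries one to the other.

Call $h\in C^2[0,1]$ **admissible** if $h'<0$ on $(0,1]$ and $\psi(t)=h(\sqrt t)$ is convex. A **mean** of a probability measure $Q$ on $\Sigma_m^k$ is a global minimizer of the **Fréchet function**
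$$F(p)=\int h(\cos d(p,x))\,Q(dx),\qquad p\in\Sigma_m^k. \tag{1.1}$$
A **sample mean** $\mu_n$ is a mean of the empirical measure of $n$ iid observations from $Q$. The choice $h=\arccos^2$ gives the **intrinsic mean**. It is admissible, with $\psi$ strictly convex, since $\psi'(\cos^2r)=-2r/\sin 2r$. The admissible choices $h(c)=2-2c$ and $h(c)=1-c^2$ give the **partial** and **full Procrustes means**.

We have three aims: (i) to give a matrix criterion for uniqueness and asymptotic normality, with the dispersion in explicit form (Proposition 2.1); (ii) to characterize the connected open sets of affine shapes over which every distribution has a unique intrinsic mean (Theorem 2.2); and (iii) to find the exact threshold for $k$-ads correlated with a template (Theorem 3.1). In three dimensions the threshold says the following. Fit each specimen by an affine image of the template, using least squares. It is enough that the fitted map preserve orientation and explain more than three quarters of the specimen's variance in every direction. The fitted map may be as ill conditioned as one likes.

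The general theory obtains such conclusions from curvature. The uniqueness theorems of Karcher [11], W. S. Kendall [13] and Afsari [1] confine $Q$ to a ball whose radius is limited by an upper curvature bound. So does the Hessian estimate of A. Bhattacharya and R. Bhattacharya [4], which is our starting point, and so do the recent optimal variance inequalities of Schötz [17]. On $\Sigma_2^k$ the radius is $\frac\pi4$. For $m\ge3$ the curvature is unbounded near the singular shapes, those of rank at most $m-2$ ([12]), so these theorems apply only locally. Our regions reach arbitrarily close to the singular shapes. Even for $m=2$, the region of Theorem 3.1 lies in no ball of radius $\frac\pi4$.

For Procrustes means, Le [15] and Groisser [8] gave sufficient conditions for uniqueness or for the convergence of averaging algorithms. For the partial Procrustes mean of a sample, our matrix criterion is a form of the semidefinite optimality certificate in [16, 19]. Ling [16] verifies it for sufficiently small noise around a single configuration. Passing from $Y$ to $YY^T$, as we do below, is standard for Bures–Wasserstein barycenters of positive definite matrices ([3, 14]), which correspond to $k=m+1$. Topological obstructions to uniqueness are used by Huckemann and Lytchak [10], and the topology of multiple extreme eigenvalues is studied by Agrachev [2]. The contribution here is the characterization and the sharp threshold, for which we know no precedent when $m\ge3$.

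Our conditions restrict the support, so they do not cover distributions with an everywhere positive density. Necessity is proved for the intrinsic mean, among affine invariant regions. For the geometry of shape spaces, see [6, 12].

## 2. ASYMPTOTIC DISTRIBUTION AND AFFINE SHAPE

Let $[X]$ have distribution $Q$, and let $Y$ be a pre-shape of rank $m$ with column space $V$. Suppose that for some $\delta>0$, almost surely,
$$\det Y^TX>0\quad\text{and}\quad |Y^Tx|\ge\delta|x|\ \text{ for all $x$ in the column space of }X. \tag{2.1}$$
By the polar decomposition we may rotate $X$ so that $S=Y^TX$ is symmetric and positive definite. Put
$$c=\operatorname{tr}S=\cos d([Y],[X]),\qquad \omega=-h'(c)>0,\qquad K=XS^{-1}X^T,\qquad L=E(\omega K). \tag{2.2}$$
Since $S^2\ge\delta^2X^TX$, operator monotonicity of the square root gives $S^{-1}\le\delta^{-1}(X^TX)^{-1/2}$. Hence
$$0\le K\le\delta^{-1}I, \tag{2.3}$$
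and $L$ is well defined. Note that $KY=X$ and $\langle Y,LY\rangle=E(\omega c)$.

The tangent space at $[Y]$ is identified with the **horizontal space**
$$H_Y=\{W:\ Y^TW=W^TY,\ \langle Y,W\rangle=0\}.$$
This is the orthogonal complement of $Y$ and of the matrices $YA$ with $A$ skew-symmetric. The **normal coordinate** $\phi$ is the local inverse of $W\mapsto[Y\cos|W|+W\sin|W|/|W|]$. For $W\in H_Y$, let $B_{ij}$ be the entries of $B=X^TW$ in an orthonormal eigenbasis of $S$, with eigenvalues $s_1,\dots,s_m$. By the **top eigenspace** of a symmetric matrix we mean the eigenspace of its largest eigenvalue.

**Proposition 2.1.** *Let $h$ be admissible. Assume (2.1), and that the top eigenspace of $L$ is $V$. Then $[Y]$ is the unique mean of $Q$. The Hessian of $F$ at $[Y]$ is*
$$\Lambda(W,W)=E\Big[h''(c)\langle X,W\rangle^2+\omega\Big(c|W|^2-\sum_{i<j}\frac{(B_{ij}-B_{ji})^2}{s_i+s_j}\Big)\Big], \tag{2.4}$$
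*and it is positive definite. For any measurable choice of sample means,*
$$\sqrt n\,\phi(\mu_n)\xrightarrow{\mathcal L}N(0,\Lambda^{-1}\Sigma\Lambda^{-1}),\qquad \Sigma=E\big[\omega^2(X-cY)\otimes(X-cY)\big]. \tag{2.5}$$
*The limit is nonsingular if $Q$ has a nonzero absolutely continuous component.*

*Proof.* The largest eigenvalue of $L$ is $\lambda=E(\omega c)$. For $m\times m$ matrices write $\langle A,A'\rangle_S=\operatorname{tr}A^TSA'$.

*Uniqueness.* Let $Y'$ be any pre-shape, and choose $R\in SO(m)$ with
$$c':=\cos d([Y'],[X])=\langle Y',XR\rangle=\langle S^{-1}X^TY',R\rangle_S .$$
Since $|R|_S^2=c$, the Cauchy–Schwarz inequality gives
$$c'^2\le c\,\langle Y',KY'\rangle, \tag{2.6}$$
with equality only if $S^{-1}X^TY'=(c'/c)R$. Now $\psi$ is convex and $\psi'(c^2)=-\omega/(2c)$, so
$$h(c')\ge h(c)-\frac{\omega}{2c}(c'^2-c^2)\ge h(c)+\frac\omega2\big(c-\langle Y',KY'\rangle\big).$$
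Taking expectations,
$$F([Y'])\ge F([Y])+\tfrac12\langle Y',(\lambda I-L)Y'\rangle\ge F([Y]).$$
If equality holds throughout, the columns of $Y'$ lie in $V$, say $Y'=YZ$, and (2.6) is almost surely an equality. Then $Z=S^{-1}X^TY'$ is a nonnegative multiple of a rotation. As $|Y'|=|Y|$, we get $[Y']=[Y]$.

*The Hessian.* For an arbitrary $N\times m$ matrix $Y'$ put $c_X(Y')=\max_R\langle Y',XR\rangle$. Where $\det Y'^TX>0$, the maximizer is a polar factor and depends smoothly on $Y'$. Substitute $Y'=Y+tW$, with $W$ any matrix, and $R=e^{tA+O(t^2)}$, with skew-symmetric exponent. Since $\operatorname{tr}SA=0$ for all skew-symmetric $A$, we obtain
$$c_X(Y+tW)=c+t\operatorname{tr}B+\tfrac12t^2q+o(t^2),$$
where
$$q=\max_{A^T=-A}\big(2\langle B,A\rangle-|A|_S^2\big)=\sum_{i<j}\frac{(B_{ij}-B_{ji})^2}{s_i+s_j}.$$
If $A_0$ is the maximizer, completing the square gives
$$q=\langle W,KW\rangle-\Delta,\qquad \Delta=|S^{-1}B-A_0|_S^2. \tag{2.7}$$

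Condition (2.1) holds, with $\delta/2$ in place of $\delta$, at every $Y'$ with $|Y'-Y|<\delta/2$. By (2.3) and (2.7), the first two derivatives of $c_X$ are bounded on this neighborhood, uniformly in $X$. Thus $F$ is $C^2$ near $[Y]$, and we may differentiate under the expectation. For a unit vector $W\in H_Y$, homogeneity gives
$$c_X(Y\cos t+W\sin t)=c+t\langle X,W\rangle+\tfrac12t^2(q-c)+o(t^2),$$
and (2.4) follows. By (2.7) it can be written as
$$\Lambda(W,W)=\langle W,(\lambda I-L)W\rangle+E\big[\omega\Delta+h''(c)(\operatorname{tr}B)^2\big]. \tag{2.8}$$

Convexity of $\psi$ means that $h''(c)\ge-\omega/c$. Also
$$(\operatorname{tr}B)^2=\langle I,S^{-1}B-A_0\rangle_S^2\le c\Delta,$$
with equality only if $S^{-1}B-A_0$ is a multiple of $I$. Hence both terms in (2.8) are nonnegative. If the first vanishes, then $W=YZ$ and $S^{-1}B=Z$. If the second vanishes too, then $W=tY+YA_0$ for some real $t$. This matrix is orthogonal to $H_Y$, so $W=0$.

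*The limit law.* The losses in (1.1) are uniformly Lipschitz on a compact space. Therefore the sample Fréchet functions converge uniformly to $F$, and $\mu_n\to[Y]$, almost surely. We use [18, Theorem 5.23]: a consistent M-estimator is asymptotically normal with dispersion $\Lambda^{-1}\Sigma\Lambda^{-1}$ if the loss is Lipschitz with a square integrable constant, is almost surely differentiable at the minimizer, and has an expectation with a second order expansion there whose Hessian $\Lambda$ is nonsingular. Here $\Sigma$ is the covariance of the gradient of the loss. These hypotheses have been verified, and the gradient is $-\omega(X-cY)$. This proves (2.5).

Finally, the pre-shapes $X$ with $Y^TX$ symmetric and positive definite form an open subset of the unit sphere of $\mathbb RY\oplus H_Y$. For $0\ne W\in H_Y$, those with $\langle X,W\rangle=0$ lie in a hypersurface, and their shapes have volume zero. So $\Sigma(W,W)=E[\omega^2\langle X,W\rangle^2]>0$ if $Q$ has an absolutely continuous component. □

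We now ask when such a $Y$ must exist. For $\mathcal A\subseteq\mathcal G$, let $M(\mathcal A)$ be the set of shapes of rank $m$ whose affine shape lies in $\mathcal A$. Let $\mathcal X(\mathcal A)$ be the set of nonzero vectors lying in some plane of $\mathcal A$. Let $\mathcal C(\mathcal A)$ be the convex cone of finite sums $\sum_jx_jx_j^T$ with $x_j\in\mathcal X(\mathcal A)$, the empty sum included.

**Theorem 2.2.** *Let $m\ge2$, $k\ge m+2$, and let $\mathcal A\subseteq\mathcal G$ be nonempty, open and connected. The following are equivalent.*

(a) *The top eigenspace of every nonzero matrix in $\mathcal C(\mathcal A)$ has dimension at most $m$.*

(b) *For every admissible $h$ and every $Q$ with $Q(M(\mathcal A))=1$, some pre-shape $Y$ satisfies the hypotheses of Proposition 2.1. In particular, the mean and the sample means are unique, $\Lambda$ is positive definite, and (2.5) holds.*

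(c) *Every finitely supported distribution on $M(\mathcal A)$ has a unique intrinsic mean.*

(d) *Every distribution with a smooth density of compact support in $M(\mathcal A)$ has a unique intrinsic mean.*

*When they hold, and $h,Q$ are as in* (b), *any critical point of $F$ in $M(\mathcal A)$ is the mean.*

*Proof.* Write $\mathcal X=\mathcal X(\mathcal A)$ and $\mathcal C=\mathcal C(\mathcal A)$. The set $\mathcal X$ is open. Let $\mathcal D$ be the compact set of nonnegative definite $N\times N$ matrices of trace one, and let $P_V$ denote the orthogonal projection onto a subspace $V$. We shall use the fact that an integrable random vector with values in a convex subset of a finite-dimensional space has its expectation in that subset.

Clearly (b) implies (c) and (d). Steps 1–3 derive (b) and the last assertion from (a). Steps 4–6 show that (c) and (d) both fail when (a) fails.

*Step 1.* Assume (a), and let $L\in\mathcal C$ have a top eigenspace $V$ of dimension $m$, with eigenvalue $\lambda$. We claim that
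$$\inf\{|P_Vx|:\ x\in\mathcal X,\ |x|=1\}>0. \tag{2.9}$$
First, no $x\in\mathcal X$ is orthogonal to $V$. Otherwise $L+txx^T\in\mathcal C$ would act as $\lambda$ on $V$ for all $t\ge0$. Its largest eigenvalue on $V^\perp$ would equal $\lambda$ for some $t$, contrary to (a).

Next suppose that unit vectors $x_n\in\mathcal X$ converge to $x\perp V$. Choose orthogonal matrices $g_n\to I$ with $g_nx=x_n$. Since $L$ is a finite sum and $\mathcal X$ is open, $g_nLg_n^T\in\mathcal C$ for large $n$. Its top eigenspace $g_nV$ is orthogonal to $x_n$, which we have just excluded. This proves (2.9).

*Step 2.* Let $h,Q$ be as in (b). For $\rho\in\mathcal D$ put
$$f(\rho)=\operatorname{tr}(X^T\rho X)^{1/2}\in[0,1],\qquad \Phi(\rho)=E\,h(f(\rho)).$$
Let $\rho$ minimize the continuous function $\Phi$ on $\mathcal D$, with no constraint on its rank. We show that its rank is $m$.

The event $\Omega=\{f(\rho)>0\}$ has positive probability, since $\Phi(I/N)<h(0)$. For a positive definite $\rho'\in\mathcal D$, set $\rho_t=(1-t)\rho+t\rho'$ and
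$$D_t=\frac{h(f(\rho))-h(f(\rho_t))}{t},\qquad 0<t<1.$$
Then $ED_t\le0$. Since $f(\rho_t)\ge\sqrt{1-t}\,f(\rho)\ge f(\rho)-t$, we have $D_t\ge-\max|h'|$. Off $\Omega$ we have $D_t\ge0$. On $\Omega$ there are two cases as $t\downarrow0$.

If $X^T\rho X$ is singular, then $f(\rho_t)\ge\sqrt{1-t}\,f(\rho)+\sqrt{tb}$, where $b>0$ is the least eigenvalue of $X^T\rho'X$. Hence $D_t\to+\infty$.

If $X^T\rho X$ is nonsingular, then
$$D_t\to\tfrac12\omega\operatorname{tr}K(\rho'-\rho),\qquad\text{where}\quad \omega=-h'(f(\rho)),\quad K=X(X^T\rho X)^{-1/2}X^T .$$
Here $\operatorname{tr}K\rho=f(\rho)\le1$.

By Fatou's lemma the first case has probability zero, the matrix $L=E(\omega K1_\Omega)$ is finite, and
$$\operatorname{tr}L\rho'\le\operatorname{tr}L\rho .$$
By continuity this inequality holds for all $\rho'\in\mathcal D$. Thus the range of $\rho$ lies in the top eigenspace $V$ of $L$. Each $K$ is nonnegative definite with range in $\mathcal A$, so $0\ne L\in\mathcal C$, and $\dim V\le m$ by (a). On the other hand $\operatorname{rank}\rho\ge m$, because $X^T\rho X$ is nonsingular with positive probability. Therefore $\rho=YY^T$ for a pre-shape $Y$ of rank $m$ with column space $V$.

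*Step 3.* By (2.9), there is $\delta>0$ with $|Y^Tx|\ge\delta|x|$ on $\mathcal X$. In particular $\det Y^TX\ne0$ on $M(\mathcal A)$. The sign of this determinant is a continuous function of the affine shape, so it is constant on $\mathcal A$. Changing the sign of a column of $Y$ if necessary, we get (2.1). Now $\Omega$ has probability one and $S=(X^T\rho X)^{1/2}$, so $L$ is the matrix in (2.2). This proves (b).

Let $[Y']\in M(\mathcal A)$ have column space $V'$. Applying Step 1 to $P_{V'}\in\mathcal C$, and noting that $\det Y'^TY'>0$, we see that $Y'$ satisfies (2.1). So $F$ is $C^2$ near $[Y']$. Let $L'\in\mathcal C$ be the corresponding matrix (2.2). The gradient of $F$ at $[Y']$ is $\lambda'Y'-L'Y'$, where $\lambda'=\langle Y',L'Y'\rangle$. If it vanishes, $L'$ acts as $\lambda'$ on $V'$. Let $\lambda''$ be the largest eigenvalue of $L'$ on $V'^\perp$. If $\lambda''\ge\lambda'$, then $L'+(\lambda''-\lambda')P_{V'}$ violates (a). So $V'$ is the top eigenspace, and $[Y']$ is the mean by Proposition 2.1.

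*Step 4.* Now suppose that (a) fails for $L_0=\sum_jx_jx_j^T\ne0$. Since $\mathcal X$ is open, it contains finitely many vectors $y_i$ such that no nonzero cubic form vanishes at all of them. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $L_\epsilon=L_0+\epsilon\sum_i y_iy_i^T$, with orthonormal eigenvectors $u_1,u_2,\dots$. Let $g$ multiply $u_i$ by $(\ell_1/\ell_i)^{1/2}$ for $i\le m+1$ and fix the other $u_i$. Then $g\to I$ as $\epsilon\to0$, so all $gx_j$ and $gy_i$ lie in $\mathcal X$ for small $\epsilon>0$. Renaming these vectors, we obtain
$$L=gL_\epsilon g^T=\sum_jb_jx_jx_j^T,\qquad b_j>0,\quad x_j\in\mathcal X,\quad |x_j|=1.$$
The top eigenspace of $L$ contains a subspace $U$ of dimension $m+1$, and no nonzero cubic form vanishes at all the $x_j$.

Let $\mathcal B$ be the set of $\rho\in\mathcal D$ with range in $U$. It is a compact convex set of dimension $\nu=\frac12(m+1)(m+2)-1$. Its relative boundary $\partial\mathcal B$ consists of its elements of rank at most $m$.

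*Step 5.* Take $\psi(t)=\arccos^2\sqrt t$. The function $1/|\psi'|$ extends continuously to $[0,1]$ and vanishes only at $0$. For $\rho\in\mathcal B$ put $t_j=x_j^T\rho x_j$. These numbers are not all zero, since $\sum b_jt_j=\ell_1$. So we may define continuous probability weights
$$a_j(\rho)=\frac{\kappa(\rho)\,b_j}{|\psi'(t_j)|},$$
where $\kappa(\rho)>0$ is the normalizing constant. We claim that $\rho$ is the unique minimizer on $\mathcal D$ of
$$G_\rho(\rho')=\sum_ja_j(\rho)\,\psi(x_j^T\rho'x_j).$$
Indeed, with $t_j'=x_j^T\rho'x_j$, convexity gives
$$G_\rho(\rho')-G_\rho(\rho)\ge\kappa\sum_{t_j>0}b_j(t_j-t_j')\ge\kappa\operatorname{tr}L(\rho-\rho')\ge0.$$
By strict convexity, equality forces $t_j'=t_j$ whenever $t_j>0$. Take $u\ne0$ in the range of $\rho$, so that $u^Tx_j=0$ whenever $t_j=0$. The cubic form $(u^Tx)\,x^T(\rho'-\rho)x$ then vanishes at every $x_j$, and hence $\rho'=\rho$.

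Let $\mathcal Z$ be the closed set of symmetric $N\times N$ matrices whose top eigenspace has dimension greater than $m$. It contains no element of $\mathcal D$ of rank at most $m$. Thus $\epsilon_0=\operatorname{dist}(\partial\mathcal B,\mathcal Z)>0$. By compactness there is $\eta>0$ such that
$$G_\rho(\rho')>G_\rho(\rho)+2\pi\eta\qquad\text{whenever }\rho\in\mathcal B,\ \rho'\in\mathcal D,\ |\rho'-\rho|\ge\epsilon_0. \tag{2.10}$$

Let $\xi_j$ be the collinear shape whose first column is $x_j$ and whose other columns vanish. Since $m\ge2$,
$$\cos d([Y],\xi_j)=|Y^Tx_j|\quad\text{for every pre-shape }Y. \tag{2.11}$$
Also $\xi_j$ lies in the closure of $M(\mathcal A)$: complete $x_j$ to a positively oriented basis of a plane in $\mathcal A$, and shrink the other basis vectors. Choose probability measures $Q_j$ on $M(\mathcal A)$ supported within distance $\eta$ of $\xi_j$. For (c) take point masses, and for (d) take smooth densities of compact support. Put $Q_\rho=\sum_ja_j(\rho)Q_j$. By (2.11), its intrinsic Fréchet function satisfies
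$$|F_\rho([Y])-G_\rho(YY^T)|\le\pi\eta\quad\text{for all }Y. \tag{2.12}$$

*Step 6.* Suppose that each $Q_\rho$, $\rho\in\mathcal B$, has a unique intrinsic mean $[Y_\rho]$. By compactness and uniqueness, $T(\rho)=Y_\rho Y_\rho^T$ is continuous on $\mathcal B$. Its image misses $\mathcal Z$.

Every $\rho\in\partial\mathcal B$ is of the form $YY^T$ for a pre-shape $Y$. For such $\rho$, (2.12) gives $G_\rho(T(\rho))\le G_\rho(\rho)+2\pi\eta$, and (2.10) gives $|T(\rho)-\rho|<\epsilon_0$. Consequently the homotopy
$$(\rho,s)\mapsto(1-s)\rho+sT(\rho),\qquad(\rho,s)\in\mathcal B\times[0,1],$$
misses $\mathcal Z$ when $\rho\in\partial\mathcal B$ and when $s=1$.

We count intersections modulo 2. The symmetric matrices whose top eigenspace has dimension exactly $l$ form a submanifold $\mathcal Z_l$ of codimension $\frac12l(l+1)-1$. Its tangent space consists of the matrices whose compression to that eigenspace is scalar (see [2]). Thus $\mathcal Z_{m+1}$ has codimension $\nu$, and the other strata of $\mathcal Z$ have codimension greater than $\nu+1$. The set $\mathcal B$ meets $\mathcal Z$ only at $P_U/(m+1)\in\mathcal Z_{m+1}$. This intersection is transversal, since the tangent space of $\mathcal B$ consists of the traceless symmetric matrices on $U$.

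Reparametrize the homotopy so that it is stationary near $s=0$. Keeping it fixed near $s=0$, approximate it by a smooth map transversal to all strata of $\mathcal Z$. A close enough approximation still misses $\mathcal Z$ near $\partial\mathcal B\times[0,1]$ and near $s=1$. For dimensional reasons it meets only the stratum $\mathcal Z_{m+1}$. The preimage of $\mathcal Z$ is then a compact one-dimensional manifold with exactly one boundary point, which is impossible. Hence some $Q_\rho$ has more than one intrinsic mean, and both (c) and (d) fail. □

*Remark 2.1.* The proof does not use geodesic convexity of $M(\mathcal A)$, and we do not assert that the mean lies in $M(\mathcal A)$. It does show that the mean has rank $m$ and can be found by minimizing $\Phi$ over the convex set $\mathcal D$. No moment condition is needed near the degenerate shapes.

## 3. APPLICATION TO $k$-ADS CORRELATED WITH A TEMPLATE

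Fix a pre-shape $X_0$ of rank $m$, the **template**. It need not be a mean. Let $V_0$ be its column space and $P_0=P_{V_0}$. For $X$ of rank $m$ define
$$\mathcal R^2(X)=\min_{0\ne e\in\mathbb R^m}\frac{|P_0Xe|^2}{|Xe|^2}.$$
The ratio is the coefficient of determination when the coordinates of the landmarks in direction $e$ are regressed, with an intercept, on the $m$ coordinates of the template. So $\mathcal R^2$ is the least squared canonical correlation between the two $k$-ads. Put
$$M_0=\Big\{[X]:\ \det X_0^TX>0,\quad \mathcal R^2(X)>\frac m{m+1}\Big\}. \tag{3.1}$$
Then $M_0=M(\mathcal A_0)$, where $\mathcal A_0$ consists of the graphs of the linear maps $V_0\to V_0^\perp$ of operator norm less than $1/\sqrt m$, oriented by $X_0$. This set is open and connected. For $m=3$ it consists of the planes whose largest principal angle with $V_0$ is less than $30^\circ$.

**Theorem 3.1.** *Let $m\ge2$ and $k\ge m+2$.*

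(i) *If $Q(M_0)=1$, then each of the intrinsic, partial Procrustes and full Procrustes means of $Q$ is unique and of rank $m$. For each of them $\Lambda$ is positive definite and (2.5) holds.*

(ii) *The region is maximal. If a connected open set $\mathcal A\subseteq\mathcal G$ strictly contains $\mathcal A_0$, then $M(\mathcal A)$ carries a finitely supported distribution, and also one with a smooth density, having more than one intrinsic mean. In particular, $m/(m+1)$ cannot be lowered.*

(iii) *Suppose that $Q(M_0)=1$ and $\mathcal R^2\ge\beta>m/(m+1)$ almost surely. Let $[Y]$ be the intrinsic mean. For every unit nonaffine direction, that is, every $W$ with $Y^TW=0$ and $|W|=1$,*
$$\langle W,\Lambda^{-1}\Sigma\Lambda^{-1}W\rangle\le\frac{3\sqrt m}{(m+1)\beta-m}. \tag{3.2}$$

*Proof.* Let $J=(m+1)P_0-mI$. Then
$$\mathcal X(\mathcal A_0)=\{x:\ x^TJx>0\}.$$
One inclusion is the definition. For the other, such an $x$ lies in the plane spanned by $x$ and $V_0\cap(P_0x)^\perp$, which belongs to $\mathcal A_0$.

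(i) Every nonzero $L\in\mathcal C(\mathcal A_0)$ has $\operatorname{tr}JL>0$. If its largest eigenvalue $\lambda$ had multiplicity greater than $m$, then
$$\operatorname{tr}JL=(m+1)\operatorname{tr}P_0L-m\operatorname{tr}L\le(m+1)m\lambda-m(m+1)\lambda=0.$$
So condition (a) of Theorem 2.2 holds.

(ii) Being connected, $\mathcal A$ contains a boundary point of $\mathcal A_0$. Being open, it then contains the graph of a map of norm greater than $1/\sqrt m$. So there is a unit vector $x\in\mathcal X(\mathcal A)$ with $x^TJx<0$. The space $U=V_0+\mathbb Rx$ has dimension $m+1$, and $\operatorname{tr}JP_U=0$. Hence $L'=P_U-xx^T$ is nonnegative definite, with $\operatorname{tr}JL'>0$.

Write $L'=CC^T$, choosing the $N\times N$ matrix $C$ so that $C^TJC$ is diagonal. For each sign vector $\sigma\in\{-1,1\}^N$,
$$(C\sigma)^TJ(C\sigma)=\operatorname{tr}JL'>0,$$
and $L'$ is the average of the matrices $(C\sigma)(C\sigma)^T$. Thus $L'\in\mathcal C(\mathcal A_0)$ and $P_U\in\mathcal C(\mathcal A)$. Condition (a) fails for $\mathcal A$, and therefore so do (c) and (d).

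(iii) Let $L$ be the matrix (2.2). Let $\lambda$ be its largest eigenvalue, and let $\lambda-\gamma$ be its largest eigenvalue on $V^\perp$. Since $\operatorname{tr}P_0K\ge\beta\operatorname{tr}K$,
$$m\lambda\ge\operatorname{tr}P_0L\ge\beta\operatorname{tr}L\ge\beta\big((m+1)\lambda-\gamma\big). \tag{3.3}$$
With $r=d([Y],[X])$ we have $\omega=2r/\sin r\ge2$. Also $\operatorname{tr}K\ge1/c$, because $S\le cI$. Hence
$$\lambda\operatorname{tr}L\ge E(\omega c)\,E(\omega/c)\ge4.$$
Together with (3.3), this gives $\lambda\ge2\sqrt{\beta/m}$ and
$$\gamma\ge\lambda\,\frac{(m+1)\beta-m}{\beta}\ge\frac{2\big((m+1)\beta-m\big)}{\sqrt m}.$$

Next, $h''(c)=2(1-r\cot r)/\sin^2r\ge\omega^2/6$, since $1-r\cot r\ge r^2/3$. Let $\Pi$ be the orthogonal projection of $H_Y$ onto $\{W:Y^TW=0\}$. Then (2.8) yields
$$\Lambda\ge\gamma\Pi+\tfrac16\Sigma .$$
It follows that $\Lambda^{-1}\Sigma\Lambda^{-1}\le6\Lambda^{-1}$. For a unit vector $W=\Pi W$ it also follows that
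$$\langle W,\Lambda^{-1}W\rangle=\sup_{W'\in H_Y}\big(2\langle W,\Pi W'\rangle-\Lambda(W',W')\big)\le\frac1\gamma .$$
These inequalities prove (3.2). □

*Remark 3.1.* The bound (3.2) depends neither on the number of landmarks nor on the distance of the data from the singular shapes.

*Remark 3.2.* Let $e_1,\dots,e_m$ be an orthonormal basis of $V_0$, and let $e_{m+1}\perp V_0$ be a unit vector. The $2m$ unit vectors $x=(\sqrt m\,e_i\pm e_{m+1})/\sqrt{m+1}$ give collinear shapes in the closure of $M_0$. The average of the matrices $xx^T$ is $1/(m+1)$ times a projection. By (2.11), every ball containing $M_0$ therefore has radius at least $\arccos(1/\sqrt{m+1})$. This is about $0.304\pi$ for planar shapes, and $\frac\pi3$ for $m=3$.

*Remark 3.3.* For $m=2$, regard $X$ and $W$ as vectors in $\mathbb C^N$, and let $z$ be their Hermitian product. For the intrinsic mean, (2.4) becomes
$$\Lambda(W,W)=2E\Big[r\cot r\,|W|^2+\frac{1-r\cot r}{\sin^2r}(\operatorname{Re}z)^2-\frac{r}{\sin r\cos r}(\operatorname{Im}z)^2\Big].$$
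In [4, (3.9)] the last two terms carry the opposite signs. As a check on the signs here, the bracket equals $1$ for the unit direction pointing towards $[X]$, as it must. For $i$ times that direction it equals $2r\cot2r$, the value for curvature $4$, which is negative when $r>\frac\pi4$. The pointwise argument in [4] for the radius $0.371\pi$ thus stops at $\frac\pi4$. On $M_0$, positivity of $\Lambda$ comes instead from the eigenvalue gap of the averaged matrix $L$.
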